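\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\one{{\bf 1}}
\def\F{{\cal F}}
\def\N{{\cal N}}
\def\D{{\cal D}}
\def\RR{{\cal R}}
\def\GG{{\cal G}}
\def\G{\Gamma}
\def\e{\varepsilon}
\def\esssup{\mathop{\rm ess\,sup}}
\title{Kinks of the value function and pointwise validity of First Order BSPDEs in polyhedral domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The paper considers a swing option on $n$ commodities with bounded exercise rates and a polyhedral volume constraint with non-negative coefficients. We find exactly which vectors can be normal to a kink of the value function, as the payoff process and the horizon vary. This gives a necessary and sufficient condition on the polyhedron for the First Order BSPDE with right-hand partial derivatives to hold at every interior point, for all payoff processes and horizons. The condition is satisfied if $n\le2$. Once commodities with proportional coefficients are merged, it is violated by every indecomposable system of rank at least three that has an inequality in three or more variables. For systems with two variables per inequality, it depends on multiplicative relations between the coefficients.
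\end{abstract}

\section{Introduction}
Bender and Dokuchaev (2016) proved that the value of a swing option on one commodity satisfies a first order backward stochastic partial differential equation (BSPDE), with no hypothesis on the evolution law of the payoff. The value is concave in the exercised volume and may have kinks. Nevertheless, the equation holds at every interior point, with either one-sided derivative. Dokuchaev (2017) stated a version for $n$ commodities, with the gradient replaced by the vector of right-hand partial derivatives. For a concave function of several variables, this vector need not be a supergradient; whether it is one depends on the orientation of the kink. This suggests a question. {\em Which kinks can the value function of a given contract have when the dynamics is left unspecified, and for which contracts does the equation hold at all of them?}

Several related results are known. For $n=1$, Bender and Dokuchaev (2017) excluded kinks in the region where the constraint is effective, for payoffs that are left-continuous in expectation. Eriksson {\em et al} (2014) considered several commodities in a Markov model. Bardou {\em et al} (2010) showed that a discrete time swing price is piecewise affine in the two volume bounds, on a fixed triangulation. Girard (2026) found the directions of the kinks for a piecewise linear problem with several stores and equal charge and discharge coefficients, and showed that unequal coefficients produce an infinite multiplicative family of directions from three stores on. In network revenue management, Talluri and van Ryzin (1998) showed that resources cannot always be priced one at a time, and Morton (2006) proved substitution properties for stochastic problems with two resources and for deterministic problems with more. We are not aware of a description of the possible kinks for a general constraint and a general payoff process.

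The present paper answers the question for all polyhedral constraints with non-negative coefficients, in the case of linear payoff and bounded rates. An indecomposable contract is of one of two kinds. For the first kind, the normals of the kinks form at most countably many lines, obtained by composing two-variable constraints along paths in a graph. These lines may have a continuum of limit directions, and yet no payoff process adds a new one. For the second kind, every vector in the span of the constraints that has a zero component is the normal of a kink. The equation can fail precisely when some non-zero components of a possible normal add up to zero. In particular, the equation of Dokuchaev (2017) holds for almost every state, but not in general for every state.

The proofs borrow several known ideas. Martingale shadow prices appear in Akan and Ata (2009) and in Bender and Dokuchaev (2016). Two normals are combined by Fourier--Motzkin elimination, and the composition of two-variable inequalities along paths is as in Shostak (1981). To exclude limit directions, we use an approximate form of the Az\'ema--Yor balayage argument (Revuz and Yor (1999), Chapter VI). To produce them, we encode a variant of Euclid's algorithm in an infinite scenario tree with a finite horizon.

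\section{Problem setting}
We write $x\preceq y$ if $x_i\le y_i$ for all $i$. The unit vectors of $\R^n$ are denoted by $e_i$, and $\one_S=\sum_{i\in S}e_i$. Let $L>0$, and let
\[
\G=\{y\in\R^n:\ y^\top a^r\le b_r,\ r=1,\dots,m\},\qquad a^r\succeq0,\quad a^r\ne0 .
\]
We assume that no inequality is redundant and that each variable occurs in at least one of them. This covers all domains in Example 2.1 of Dokuchaev (2017). The interior of $\G$ is denoted by $\G^\circ$.

A {\em model} consists of a horizon $T>0$, a filtered probability space $(\Omega,\F,\{\F_t\},\P)$ satisfying the usual conditions, and an adapted RCLL (right continuous with left limits) process $X(t)\succeq0$ in $\R^n$ with $\E\sup_t|X(t)|^2<\infty$. We write $\E_t=\E\{\cdot|\F_t\}$.

\subsection{Optimal control problem}
A control on $[t,T]$ is a progressively measurable process $u$ with values in $[0,L]^n$. Its state process is $Y(s)=y+\int_t^su(v)dv$. For $y\in\G$, let $U(t,y)$ be the set of controls with $Y(T)\in\G$ a.s., and let
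\[
J(t,y)=\esssup_{u\in U(t,y)}\E_t\int_t^Tu(s)^\top X(s)ds .
\]

\begin{lemma}\label{basic}
An optimal control exists for every $(t,y)$. The field $J$ has a version that is RCLL in $t$, and is concave, non-increasing and Lipschitz in $y\in\G$, with Lipschitz constant $C\,\E_t\sup_s|X(s)|$, where $C$ depends only on $\G$.
\end{lemma}

We use this version and denote its superdifferential in $y$ by $\partial J(t,y)$. The equation in Theorem 3.1 of Dokuchaev (2017) is
\begin{equation}\label{BSPDE}
J(t,y)=L\,\E_t\int_t^T\sum_{i=1}^n\bigl(X_i(s)+D^+_{y_i}J(s,y)\bigr)_+ds .
\end{equation}
We consider it for $y\in\G^\circ$, where all the right-hand derivatives are defined.

Let $V(y)=-\E J(0,y)$ on $\G$, and let $V=+\infty$ outside $\G$. This function is convex and non-decreasing; its subgradients are the shadow prices of the commodities. For $y\in\G^\circ$, let
\[
\D(y)={\rm span}\,\{q-q':\ q,q'\in\partial V(y)\}.
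\]
We say that $c\ne0$ is a {\em kink normal} for $\G$ if $\D(y)=\R c$ for some model and some $y\in\G^\circ$.

\subsection{Blocks, pools, and path vectors}
The {\em blocks} are the classes of the finest partition of $\{1,\dots,n\}$ such that each $a^r$ is supported in one class. For a block $B$, let $W_B\subset\R^n$ be the span of the vectors $a^r$ supported in $B$. We call $\dim W_B$ the {\em rank} of $B$.

Two commodities $i,j$ are in the same {\em pool} if the columns $(a^r_i)_{r=1}^m$ and $(a^r_j)_{r=1}^m$ are proportional. Each pool lies in one block. For each pool $P$, we fix a vector $g_P\succeq0$ with support $P$ such that
\[
a^r=\sum_P\alpha^r_P\,g_P,\qquad r=1,\dots,m,
\]
for some numbers $\alpha^r_P$. The $r$th constraint {\em involves} $P$ if $\alpha^r_P\ne0$. A block is {\em pairwise} if it has at least three pools and each of its constraints involves at most two of them.

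For a pairwise block $B$, let $\GG_B$ be the following graph. Its vertices are the pairs $(P,x)$, where $P\subset B$ is a pool and $x\in\R$. Vertices $(P,x)$ and $(P',x')$ with $P\ne P'$ are joined if
\[
\alpha^r_Px+\alpha^r_{P'}x'=0
\]
for a constraint $r$ involving both pools. The connected components of $\GG_B$ are at most countable, and the vertices with $x=0$ form one of them. A {\em path vector} is a vector
\[
g_P/x-g_{P'}/x',
\]
where $P\ne P'$, $x,x'\ne0$, and $(P,x)$, $(P',x')$ lie in the same component. The path vector of an edge is a multiple of the corresponding $a^r$. Summation along a path shows that all path vectors belong to $W_B$.

Let $\N=\bigcup_B\N_B$, where the sets $\N_B$ are defined as follows.
\begin{itemize}
\item If $B$ is pairwise, $\N_B$ consists of the multiples of the path vectors, and of the vectors in $W_B$ supported in a single pool.
\item Otherwise, $\N_B$ consists of the multiples of the vectors $a^r\in W_B$, and of all $c\in W_B$ such that $c_k=0$ for some $k\in B$.
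\end{itemize}

\section{The main result}
\begin{theorem}\label{ThK}
The set of kink normals for $\G$ is $\N\setminus\{0\}$. More precisely, the following holds.
\begin{itemize}
\item[(i)] In every model, and for every $y\in\G^\circ$, the space $\D(y)$ is spanned by $\N\cap\D(y)$.
\item[(ii)] For every non-zero $c\in\N$, there exist $y\in\G^\circ$ and a model such that $\D(y)=\R c$. In this model, $X$ is bounded and generates the filtration.
\end{itemize}
\end{theorem}

We call $c\in\R^n$ {\em balanced} if there is a set $S\subset\{1,\dots,n\}$ such that $\sum_{i\in S}c_i=0$ and $c_i\ne0$ for some $i\in S$.

\begin{theorem}\label{ThE}
The following statements are equivalent.
\begin{itemize}
\item[(i)] In every model, equation (\ref{BSPDE}) holds a.s.\ for each $t\in[0,T]$ and each $y\in\G^\circ$.
\item[(ii)] The same is true in every model where $X$ is bounded and generates the filtration.
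\item[(iii)] The set $\N$ contains no balanced vector.
\end{itemize}
\end{theorem}

\begin{corollary}\label{Cor}
These statements are true if each block has at most two pools; in particular, they are true if $n\le2$. They are false if some block of rank at least three has a constraint involving three or more pools.
\end{corollary}

\begin{remark}{\rm
The horizon is a part of the model. If $\G$ is a cone with vertex $\widehat g$, as in Dokuchaev (2017), then $T$ can be fixed in advance in both theorems. Indeed, a common dilation of $t$ and $y-\widehat g$ only multiplies $J$ by a constant.}
\end{remark}

The proof of Theorem \ref{ThE} uses the following form of the equation, which is valid for all our polyhedra. For $n=1$, it is due to Bender and Dokuchaev (2016). Let $H(x,p)=L\sum_i(x_i+p_i)_+$.

\begin{proposition}\label{PrH}
Let $y\in\G^\circ$. In every model, $H(X(s),\cdot)$ is constant on $\partial J(s,y)$ for a.e.\ $(s,\omega)$. If $\overline H(s)$ denotes this constant, then $J(t,y)=\E_t\int_t^T\overline H(s)ds$ a.s.\ for each $t$.
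\end{proposition}

Concave functions are differentiable almost everywhere. Therefore, by Fubini's theorem, (\ref{BSPDE}) holds in each model for almost every $y$.

\section{On verification of the criterion}
The simplest failure of (\ref{BSPDE}) can be checked by hand. It uses the two-leg network known from Talluri and van Ryzin (1998).

\begin{example}{\rm
Let $\G=\{y\in\R^3:\ y_1+y_3\le1,\ y_2+y_3\le1\}$. The path vector $(1,-1,0)^\top$ is balanced. Take $L=T=1$ and $X\equiv(1,1,1)^\top$. For $y$ near $0$,
\[
J(t,y)=\begin{cases}2-t-y_3-\max(y_1,y_2),&0<t<1/2,\\ 3(1-t),&1/2<t<1.\end{cases}
\]
At $y=0$, the integrand in (\ref{BSPDE}) equals $0$ on the first interval and $3$ on the second. Its integral is $3/2$, whereas $J(0,0)=2$.}
\end{example}

\begin{example}{\rm
Let $n\ge3$, let $a$ have positive components, and consider individual caps together with one joint cap:
\[
\G=\Bigl\{y:\ y_1\le1,\ \dots,\ y_{n-1}\le1,\ y^\top a\le\sum_ia_i\Bigr\}.
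\]
There is one block, of rank $n$, and it is not pairwise. The kink normals are the non-zero multiples of $a$ and all non-zero vectors with a zero component. Thus random payoffs can create a kink of the form $\min(-y_1,-\kappa y_2)$ for any real $\kappa>0$, so that two competing commodities behave as perfect complements. For every choice of $a$, equation (\ref{BSPDE}) fails in some model.}
\end{example}

\begin{example}\label{ExA}{\rm
Let $\kappa_1,\dots,\kappa_k$ be distinct positive numbers, and let
\[
\G=\Bigl\{y\in\R^3:\ y_1+y_2\le1,\quad y_2+\kappa_jy_3\le(1+\kappa_j^2)^{1/2},\ j=1,\dots,k\Bigr\}.
\]
This is a pairwise block. Let $G$ be the multiplicative group generated by the ratios $\kappa_i/\kappa_j$. Up to multiples, the path vectors are
\[
(1,g,0)^\top,\qquad(0,1,g\kappa_1)^\top,\qquad(1,0,-g\kappa_1)^\top,\qquad g\in G.
\]
Hence (\ref{BSPDE}) fails in some model if and only if
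\[
\kappa_1^{l_1}\cdots\kappa_k^{l_k}=1\quad\hbox{for some integers with}\quad l_1+\dots+l_k=1 .
\]
For the coefficients $(2,4)$ or $(2,3,6)$, the equation can fail. For $(2,8)$ or $(2,3,5)$, it holds at all interior points in all models. In the last case $G$ is dense in $(0,\infty)$, so there are kink normals arbitrarily close to the balanced vector $(1,0,-1)^\top$.}
\end{example}

\section{The proofs}
After a linear change of time, we may assume that $L=1$.

\medskip
{\em Proof of Lemma \ref{basic}.} The set $U(t,y)$ is weakly compact in $L_2$, so the expected payoff has a maximizer. Controls can be pasted along sets from $\F_t$. Hence this maximizer also attains the essential supremum.

Let $a_*$ be the smallest positive component of the vectors $a^r$, and let $\Lambda=\sup_s|X(s)|/a_*$. For $y\in\G$, we claim that
\begin{equation}\label{pen}
J(t,y)=\esssup_u\E_t\Bigl[\int_t^Tu^\top X\,ds-\Lambda\sum_r\bigl(Y(T)^\top a^r-b_r\bigr)_+\Bigr],
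\end{equation}
where $u$ runs over all controls. Indeed, given $u$, replace $u_i$ by zero from the first time when $Y^\top a^r\ge b_r$ for some $r$ with $a^r_i>0$. The new control belongs to $U(t,y)$. The total volume removed is at most $a_*^{-1}\sum_r(Y(T)^\top a^r-b_r)_+$, so the loss of payoff does not exceed the penalty.

Formula (\ref{pen}) gives concavity, monotonicity and the Lipschitz bound. Setting a control to zero on $[t,s]$ preserves admissibility. Therefore,
\begin{equation}\label{lipt}
0\le J(t,y)-\E_tJ(s,y)\le\E_t\int_t^s\sum_iX_i(v)dv,\qquad t\le s .
\end{equation}
Thus $J(\cdot,y)$ is a supermartingale with continuous expectation, and it has an RCLL modification. We take these modifications for rational $y\in\G$ and extend by continuity in $y$. $\Box$

\medskip
{\em Proof of Proposition \ref{PrH}.} Let $H_*(s)$ and $H^*(s)$ be the minimum and the maximum of $H(X(s),\cdot)$ on $\partial J(s,y)$. Fix $t$ and $A\in\F_t$, and let $\psi(s)=\E[1_AJ(s,y)]$ for $s\ge t$. By (\ref{lipt}), $\psi$ is Lipschitz, and $\psi(T)=0$. For almost every $s\in(t,T)$, the derivative $\psi'(s)$ exists and $X(s-)=X(s)$ a.s. Fix such an $s$.

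Let $z$ be an $\F_s$-measurable vector with values in $\{0,1\}^n$. Exercising at the rate $z$ on $[s,s+\delta]$, we obtain
\[
J(s,y-\delta z)\ge\E_s\Bigl[\int_s^{s+\delta}z^\top X(v)dv+J(s+\delta,y)\Bigr].
\]
As $\delta\downarrow0$, the quotient $(J(s,y)-J(s,y-\delta z))/\delta$ tends to the maximum of $z^\top p$ over $p\in\partial J(s,y)$. By dominated convergence, $-\psi'(s)\ge\E[1_A\max_pz^\top(X(s)+p)]$. The best choice of $z$ gives $-\psi'(s)\ge\E[1_AH^*(s)]$.

Next, let $u$ be optimal for $(s-\delta,y)$. We have $\E_s\int_s^Tu^\top X\,dv\le J(s,Y(s))$; to see this, round the components of $Y(s)$ down to a grid and use the continuity of $J(s,\cdot)$. For every $p\in\partial J(s,y)$, concavity gives
\[
\int_{s-\delta}^su^\top X\,dv+J(s,Y(s))\le J(s,y)+\delta H(X(s),p)+\int_{s-\delta}^s\sum_i|X_i(v)-X_i(s)|dv .
\]
Minimizing over $p$ and taking expectations, we obtain $-\psi'(s)\le\E[1_AH_*(s)]$.

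For $t=0$ and $A=\Omega$, the two inequalities show that $H_*=H^*$ a.e. For general $t$ and $A$, integration of $\psi'$ gives the required formula. $\Box$

\subsection{Some preliminary results}
Fix a model and a point $y\in\G^\circ$. Let $u^*$ be optimal for $(0,y)$, with state process $Y^*$. All martingales are taken to be RCLL.

\begin{lemma}\label{dual}
A vector $q$ belongs to $\partial V(y)$ if and only if there are non-negative $\lambda_1,\dots,\lambda_m\in L_2(\F_T)$ such that, for $Q(t)=\E_t\sum_r\lambda_ra^r$,
\begin{equation}\label{kkt}
\E Q(T)=q,\qquad\lambda_r\bigl(b_r-Y^*(T)^\top a^r\bigr)=0,\qquad(Q_i-X_i)(v-u^*_i)\ge0
\end{equation}
almost everywhere, for all $r$, $i$ and $v\in[0,1]$. In this case, for every $u\in U(0,y+h)$,
\begin{equation}\label{gap}
\begin{split}
&-\E\int_0^Tu^\top X\,dt-V(y)-q^\top h\\
&\qquad=\E\int_0^T(Q-X)^\top(u-u^*)dt+\E\sum_r\lambda_r\bigl(b_r-Y(T)^\top a^r\bigr).
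\end{split}
\end{equation}
\end{lemma}

{\em Proof.} Under (\ref{kkt}), the last term in (\ref{gap}) equals
\[
\E\,Q(T)^\top(Y^*(T)-Y(T))=-q^\top h-\E\int_0^TQ^\top(u-u^*)dt .
\]
This proves (\ref{gap}). Its right-hand side is non-negative, so $q\in\partial V(y)$.

Conversely, let $q\in\partial V(y)$. The functional $\Psi(\xi)=\E[\Lambda\sum_r(\xi_r)_+]$ is convex and continuous on $L_2(\F_T;\R^m)$. By (\ref{pen}), the pair $(y,u^*)$ minimizes
\[
-q^\top y'-\E\int_0^Tu^\top X\,dt+\Psi\Bigl(\Bigl\{\Bigl(y'+\int_0^Tu\,dt\Bigr)^\top a^r-b_r\Bigr\}_r\Bigr)
\]
over all controls $u$ and all $y'$ near $y$. By convexity, it is a minimizer over all $y'\in\R^n$. By the sum and chain rules for continuous convex functionals (Ekeland and Temam (1999), Chapter I, Section 5), it remains a minimizer when $\Psi$ is replaced by a suitable subgradient $\lambda$ at the optimal point. This subgradient is non-negative and vanishes where the constraint is slack. Minimization in $y'$ gives the first condition in (\ref{kkt}), and minimization in $u$ gives the last one. $\Box$

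\begin{lemma}\label{pert}
Let $q\pm c\in\partial V(y)$. There are $\theta_1,\dots,\theta_m\in L_2(\F_T)$ such that $\Delta(t)=\E_t\sum_r\theta_ra^r$ has expectation $c$ and the following holds.
\begin{itemize}
\item[(i)] Let $\theta'_r$ be $\F_T$-measurable with $|\theta'_r|\le|\theta_r|$, and let $\Delta'(t)=\E_t\sum_r\theta'_ra^r$. If $|\Delta'_i(t)|\le|\Delta_i(t)|$ a.s.\ for all $i$ and $t$, then $\E\Delta'(T)\in\D(y)$.
\item[(ii)] For every $w\perp\D(y)$, there are adapted absolutely continuous processes $Z^\e$, each with a bounded derivative, such that $Z^\e(0)=w$ and
\begin{equation}\label{small}
\E\int_0^T\sum_i|\Delta_i|\,|\dot Z^\e_i|\,dt+\E\sum_r|\theta_r|\,|Z^\e(T)^\top a^r|\to0\quad\hbox{as}\quad\e\downarrow0 .
\end{equation}
\end{itemize}
\end{lemma}

{\em Proof.} Write the multipliers of $q\pm c$ as $\lambda\pm\theta$, and their martingales as $Q\pm\Delta$. Then $\lambda$ is a multiplier for $q$. The sign conditions for $\lambda\pm\theta$ and $Q\pm\Delta$ amount to
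\begin{equation}\label{dom}
|\theta_r|\le\lambda_r,\qquad|\Delta_i|\,|v-u^*_i|\le(Q_i-X_i)(v-u^*_i),\quad v\in[0,1].
\end{equation}
Under the assumptions of (i), these inequalities also hold for $\theta'$ and $\Delta'$. By Lemma \ref{dual}, $q\pm\E\Delta'(T)\in\partial V(y)$. This proves (i).

If $w\perp\D(y)$, then $V(y+\e w)-V(y)-\e q^\top w=o(\e)$. Let $Y^\e$ be an optimal state process starting from $y+\e w$, and let $Z^\e=(Y^\e-Y^*)/\e$. On the event $\{\lambda_r>0\}$, we have $b_r-Y^\e(T)^\top a^r=\e|Z^\e(T)^\top a^r|$. Hence (\ref{small}) follows from (\ref{gap}) and (\ref{dom}). $\Box$

\medskip
We will also use integration by parts. If $\zeta$ is a bounded adapted absolutely continuous process with a bounded derivative, and $\sigma\le T$ is a stopping time, then
\begin{equation}\label{parts}
\E_\sigma[\Delta_i(T)\zeta(T)]=\Delta_i(\sigma)\zeta(\sigma)+\E_\sigma\int_\sigma^T\Delta_i\dot\zeta\,dt .
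\end{equation}

\subsection{Restrictions on the kinks}
In this subsection, we prove Theorem \ref{ThK}(i). The function $V$ is the sum of the corresponding functions for the blocks, each computed in the given filtration. We may therefore assume that there is one block, and we omit the index $B$. By Lemma \ref{dual}, $\D(y)\subset W$.

\subsubsection*{The case of a block that is not pairwise}
If $\dim\D(y)\ge2$, take a basis of $\D(y)$ in reduced echelon form. Each of its vectors has a zero component and so belongs to $\N$. It remains to consider the case where $\D(y)=\R c$ and $c$ has no zero component. We have to show that some $a^r$ is parallel to $c$. Suppose that none is.

Rescale $c$ so that $q\pm c\in\partial V(y)$ for some $q$, and apply Lemma \ref{pert}. Let
\[
\eta=\tfrac12\min_i|c_i|,\qquad\sigma=T\wedge\inf\{t:\ \min_i|\Delta_i(t)|<\eta\}.
\]
Let $w\perp c$. By (\ref{small}), $Z^\e(\sigma)\to w$ in $L_1$. By (\ref{small}) and (\ref{parts}), $\Delta(\sigma)^\top Z^\e(\sigma)\to0$ in $L_1$. Hence $\Delta(\sigma)^\top w=0$ a.s. In addition, (\ref{small}) gives $\theta_r\,w^\top a^r=0$ a.s.\ on $\{\sigma=T\}$.

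Let $w$ run over a basis of $c^\perp$. We obtain $\Delta(\sigma)=\mu c$ for a random variable $\mu$, and $\E\mu=1$ by optional sampling. On $\{\sigma=T\}$, all $\theta_r$ vanish, so $\mu=0$. On $\{\sigma<T\}$, right continuity gives $\min_i|\Delta_i(\sigma)|\le\eta$, so $|\mu|\le1/2$. This contradicts $\E\mu=1$.

\subsubsection*{The case of a pairwise block}
Here $\N$ is a union of at most countably many lines. Hence we can choose $w\perp\D(y)$ that is not orthogonal to any of these lines, except for those contained in $\D(y)$. Let $q\pm c\in\partial V(y)$. Such vectors $c$ span $\D(y)$. Therefore, it suffices to show that
\begin{equation}\label{goal}
c\in{\rm span}\,(\N\cap w^\perp).
\end{equation}
Apply Lemma \ref{pert}, and write
\[
c=\sum_Pc_Pg_P,\qquad\Delta=\sum_P\Delta_Pg_P,\qquad w_P=g_P^\top w,\qquad Z^\e_P=g_P^\top Z^\e .
\]
Note that $|\Delta_P|\,|\dot Z^\e_P|\le\sum_{i\in P}|\Delta_i|\,|\dot Z^\e_i|$.

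Every sequence of random elements of a compact metric space has a stably convergent subsequence (H\"ausler and Luschgy (2015), Chapter 3). Thus there are $\F_T$-measurable random probability measures $\nu_P$ on $[-\infty,\infty]$ such that, along a sequence $\e\downarrow0$,
\[
\E[\xi\,\phi(Z^\e_P(T))]\to\E[\xi\,\nu_P(\phi)]
\]
for all $P$, all $\xi\in L_1(\F_T)$ and all continuous $\phi$ on $[-\infty,\infty]$. Here $\nu_P(\phi)=\int\phi\,d\nu_P$. Below, functions on $\R$ are extended by zero at $\pm\infty$.

Let $\phi:\R\to[0,1]$ be smooth with compact support. By (\ref{parts}) with $\zeta=\phi(Z^\e_P)$, and by (\ref{small}),
\[
\E_t[\Delta_P(T)\phi(Z^\e_P(T))]-\Delta_P(t)\phi(Z^\e_P(t))\to0\quad\hbox{in}\quad L_1 .
\]
Multiply this by a bounded $\F_t$-measurable variable, take expectations, and pass to the limit. Using $0\le\phi\le1$ for general $t$, and $Z^\e(0)=w$ for $t=0$, we obtain
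\begin{equation}\label{nu1}
\bigl|\E_t[\Delta_P(T)\nu_P(\phi)]\bigr|\le|\Delta_P(t)|,\qquad\E[\Delta_P(T)\nu_P(\phi)]=c_P\,\phi(w_P).
\end{equation}
Suppose that the $r$th constraint involves two pools $P$ and $P'$, and let $\kappa=-\alpha^r_{P'}/\alpha^r_P$. By (\ref{small}), $\theta_r[\phi(Z^\e_P(T))-\phi(\kappa Z^\e_{P'}(T))]\to0$ in $L_1$. Hence
\begin{equation}\label{nu2}
\theta_r\,\nu_P(\phi)=\theta_r\,\nu_{P'}(\phi(\kappa\,\cdot))\quad\hbox{a.s.}
\end{equation}
Relations (\ref{nu1}) and (\ref{nu2}) do not contain the derivative of $\phi$, and they are preserved under pointwise limits of sequences of functions $\R\to[0,1]$. Therefore, they hold for indicators of finite subsets of $\R$, and then for indicators of countable subsets.

Let $O$ be a component of $\GG$, let $O_P=\{x:(P,x)\in O\}$, and let $\chi_P=\nu_P(O_P)$. Put $\theta'_r=\theta_r\chi_P$, where $P$ is a pool involved in the $r$th constraint. This does not depend on the choice of $P$, by (\ref{nu2}), because $x'\in O_{P'}$ if and only if $\kappa x'\in O_P$. It follows that
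\[
\sum_r\theta'_ra^r=\sum_P\Delta_P(T)\chi_P\,g_P .
\]
Let $I_O$ be the set of pools $P$ with $(P,w_P)\in O$. By (\ref{nu1}) and Lemma \ref{pert}(i),
\[
c^O=\sum_{P\in I_O}c_Pg_P\in\D(y).
\]
In particular, $c^O\in W$ and $c^O\perp w$. Since $c$ is the sum of finitely many vectors $c^O$, it remains to prove (\ref{goal}) for each of them.

If $O$ is not the component with $x=0$, then $c^O=\sum_{P\in I_O}(c_Pw_P)\,g_P/w_P$, and the coefficients $c_Pw_P$ add up to $w^\top c^O=0$. Hence $c^O$ is a linear combination of the path vectors $g_P/w_P-g_{P'}/w_{P'}$ with $P,P'\in I_O$. They are orthogonal to $w$.

If $O$ is the component with $x=0$, then $g_P\perp w$ for all $P\in I_O$. Any two pools of the block support a path vector. Subtracting multiples of path vectors supported on the pools of $I_O$, we reduce $c^O$ to a vector of $W$ supported in one of these pools. All these vectors belong to $\N\cap w^\perp$. This completes the proof of Theorem \ref{ThK}(i). $\Box$

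\subsection{Construction of the kinks}
In all models of this subsection, $X$ is bounded and generates the filtration, up to the usual augmentation. A model can be prolonged by $X=0$ without changing $V$.

We say that a model {\em realizes} $c$ at $y\in\G$, with parameters $q\in\R^n$ and $\rho>0$, if
\begin{equation}\label{real}
V(y+h)\ge V(y)+q^\top h+|c^\top h|\quad\hbox{for all }h,
\end{equation}
with equality whenever $h\perp c$ and $|h|\le\rho$. In this case $q\pm c\in\partial V(y)\subset q+\R c$, and $q\pm c\succeq0$ because $V$ is non-decreasing. If $y\in\G^\circ$, then $\D(y)=\R c$.

Let $\RR$ be the set of vectors that can be realized. It is closed under multiplication by real numbers, since $X$ can be rescaled and (\ref{real}) is even in $c$. It contains every $a^r$: take $X=0$, $q=a^r$, and a point $y$ at which only the $r$th constraint is active.

\begin{lemma}\label{shift}
Let a model realize $c$ at $y$ with parameters $q,\rho$. Let $S\subset\{1,\dots,n\}$ and $M\ge\max_i(q_i+|c_i|)$. Precede the model by a period of length $\tau$ with $X=M\one_S$, and let $\widetilde V$ correspond to the new model. Then
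\begin{equation}\label{pre}
\widetilde V(y+h)\ge V(y)-M\tau|S|+(q\pm c)^\top(h+\tau\one_S),
\end{equation}
with equality if $h+\tau\one_S\perp c$ and $|h+\tau\one_S|\le\rho$. In particular, the new model realizes $c$ at $y-\tau\one_S$ with the same parameters.
\end{lemma}

{\em Proof.} We have $\widetilde V(y+h)=\min_{z\in[0,\tau]^n}[V(y+h+z)-M\one_S^\top z]$. Apply (\ref{real}), and note that $(q\pm c-M\one_S)^\top z$ is minimal at $z=\tau\one_S$. $\Box$

\medskip
Taking $S=\{1\},\dots,\{n\}$ in turn, we can move a realization from $y$ to any $y'\preceq y$, and hence into $\G^\circ$. Therefore, Theorem \ref{ThK}(ii) will follow once we show that $\N\subset\RR$. The next lemma is the main tool.

\begin{lemma}\label{chain}
Let $d^0,d^1,\dots$ belong to a finite subset of $\RR$. Let $C>0$ and $\gamma\in(0,1)$, let $\vartheta_j$ be real numbers with $|\vartheta_j|\le C\gamma^j$, and let $c^j=\sum_{l\ge j}\vartheta_ld^l$. Assume that, for every $h\perp c^0$, there are vectors $h^0=h,h^1,h^2,\dots$ such that, for all $j\ge0$,
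\begin{itemize}
\item[(a)] $h^{j+1}\perp d^j$;
\item[(b)] $h^{j+1}-h^j$ and $c^j$ have disjoint supports;
\item[(c)] $|h^{j+1}-h^j|\le C\gamma^j|h|$.
\end{itemize}
Then $c^0\in\RR$.
\end{lemma}

{\em Proof.} Let $S_j=\{k:c^j_k=0\}$, $z^j=\frac12\gamma^j\one_{S_j}$, and $y^{j+1}=y^j+z^j$. Choose $y^0$ so low that $\lim_jy^j$ is strictly below, in every component, the finitely many points at which the vectors $d^j$ are realized. By Lemma \ref{shift}, $d^j$ is realized at $y^{j+1}$ by a model ${\cal M}_j$, with a function $V_j$ and parameters $p^j,\rho$. The payoffs and horizons of these models, and the vectors $p^j$, are bounded uniformly in $j$, and $\rho$ does not depend on $j$. Put
\[
q^j=C\sum_{l\ge j}\gamma^lp^l,\qquad x^j=\sum_{k\in S_j}q^j_ke_k .
\]
The vectors $C\gamma^lp^l\pm\vartheta_ld^l$ are subgradients of $C\gamma^lV_l$ at $y^{l+1}$. In particular, $q^j\pm c^j\succeq0$.

Consider the following model. It passes through stages $j=0,1,\dots$. Stage $j$ has length $\gamma^j$ and payoff $\gamma^{-j}x^j$. At its end, with probability $\gamma$, stage $j+1$ begins. With probability $1-\gamma$, the process instead follows ${\cal M}_j$, with the payoff multiplied by $C/(1-\gamma)$, and is zero afterwards. Such a switch occurs almost surely. The horizon is finite and the payoff is bounded. If $M$ in Lemma \ref{shift} is large enough, the payoff just after a switch differs from the payoffs of all stages, so the switch is observed from $X$.

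Stage $j$ is reached with probability $\gamma^j$. Denote the volume exercised during this stage by $z^j+\zeta^j$. Then
\begin{equation}\label{sum}
V(y^0+h)=\inf\sum_{j\ge0}\Bigl[-(x^j)^\top(z^j+\zeta^j)+C\gamma^jV_j\bigl(y^{j+1}+h+\zeta^0+\dots+\zeta^j\bigr)\Bigr],
\end{equation}
where the infimum is over deterministic $\zeta^j$ with $z^j+\zeta^j\in[0,\gamma^j]^n$. Let $v_0$ be the value of the sum for $h=0$ and $\zeta^j\equiv0$. By the subgradient inequalities and a change in the order of summation, the sum is at least
\[
v_0+(q^0\pm c^0)^\top h+\sum_j(q^j\pm c^j-x^j)^\top\zeta^j .
\]
The last series is non-negative. Indeed, the coefficient of $\zeta^j_k$ is zero for $k\in S_j$, and for $k\notin S_j$ both this coefficient and $\zeta^j_k$ are non-negative. Thus $V(y^0+h)\ge v_0+(q^0\pm c^0)^\top h$.

Now let $h\perp c^0$ be small, and take $\zeta^j=h^{j+1}-h^j$. By (b) and (c), this choice is admissible and $|h^{j+1}|\le\rho$ for all $j$. By (a), $V_j(y^{j+1}+h^{j+1})=V_j(y^{j+1})+(p^j)^\top h^{j+1}$. Hence the sum in (\ref{sum}) equals
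\[
v_0+(q^0)^\top h+\sum_j(q^j-x^j)^\top\zeta^j=v_0+(q^0)^\top h,
\]
by (b). So $V(y^0)=v_0$, and the model realizes $c^0$ at $y^0$. $\Box$

\begin{lemma}[Elimination]\label{elim}
If $a,b\in\RR$ and $a_k=-b_k\ne0$ for some $k$, then $a+b\in\RR$.
\end{lemma}

{\em Proof.} Apply Lemma \ref{chain} with $d^0=a$, $d^j=b$ for $j\ge1$, $\vartheta_0=\vartheta_1=1$, $\vartheta_j=0$ for $j\ge2$, and $h^j=h-(a^\top h/a_k)e_k$ for $j\ge1$. $\Box$

\medskip
From now on, we fix a block $B$ and write $W=W_B$. By Lemma \ref{elim} and Gaussian elimination, for every $S\subset B$,
\begin{equation}\label{gauss}
\{c\in W:\ c_k=0\hbox{ for all }k\in S\}\quad\hbox{is spanned by elements of }\RR .
\end{equation}
If such a space has dimension at most one, it is contained in $\RR$.

\begin{lemma}\label{paths}
If $B$ is pairwise, then $\N_B\subset\RR$.
\end{lemma}

{\em Proof.} Vectors of $W$ supported in one pool are covered by (\ref{gauss}). Consider a component of $\GG_B$ with $x\ne0$. Call two of its vertices {\em linked} if their pools differ and their path vector belongs to $\RR$. Adjacent vertices are linked. By Lemma \ref{elim}, two vertices with different pools that are linked to a common vertex are linked to each other.

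Any two pools are connected by a sequence of constraints that visits no pool twice. Following such a sequence, we see that each vertex is linked to a vertex in every other pool.

Suppose that $v_0,v_1,v_2,v_3$ is a shortest chain of links from $v_0$ to $v_3$. Then its pools are $P,P',P,P'$. Let $v$ be a vertex in a third pool that is linked to $v_1$. It is linked to $v_0$ and $v_2$, and hence also to $v_3$. This gives a shorter chain, which is impossible. Thus any two vertices of the component are connected by at most two links, and they are linked if their pools differ. $\Box$

\medskip
Call a set of indices in $B$ {\em independent} if the functionals $c\mapsto c_i$ are linearly independent on $W$, and call a maximal independent set a {\em basis}. Two indices from different pools are independent. For a basis $I$ and $i\in I$, let $f^i\in W$ be a non-zero vector whose components in $I\setminus\{i\}$ vanish. These vectors form a basis of $W$, and $f^i\in\RR$ by (\ref{gauss}). By Lemma \ref{elim}, a combination of the $f^i$ that belongs to $\RR$ remains in $\RR$ when any of its terms are deleted.

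\begin{lemma}\label{euclid}
Let $\{1,2,3\}\subset I$ and $f^1+f^2+f^3\in\RR$. Then $\RR$ contains the plane spanned by any two of $f^1,f^2,f^3$.
\end{lemma}

{\em Proof.} Let $\{i,k,l\}=\{1,2,3\}$. We have $f^l+f^k\in\RR$. Lemma \ref{elim} shows successively that $\RR$ contains
\begin{gather*}
f^l-f^k=(f^l+f^i)-(f^k+f^i),\qquad2f^l+f^i=(f^1+f^2+f^3)+(f^l-f^k),\\
2f^l-f^k=(2f^l+f^i)-(f^k+f^i).
\end{gather*}
Thus $f^l-\mu f^k\in\RR$ for $\mu\in\{1,-1,2,\frac12\}$.

Let $c^0=\alpha f^1+\beta f^2$ with $0\le\alpha<\beta$, and let $h\perp c^0$. We construct the sequences required in Lemma \ref{chain}. At each step, the current vector $c^j$ has zero coefficient at some $f^k$, $k\le3$. We subtract a multiple of a vector $d^j$ from $c^j$, and we change the $k$th component of $h^j$ to make it orthogonal to $d^j$. This ensures (a) and (b). We record $h^j$ through the numbers $w_i=(f^i)^\top h^j$, $i=1,2,3$. A change of the $k$th component affects only $w_k$, so $|h^{j+1}-h^j|$ is at most a constant times the change of $w_k$. We use steps of two types.
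\begin{itemize}
\item The step $T_{lk}(\mu)$ uses $d^j=f^l-\mu f^k$. It moves the coefficient of $f^l$ to the vacant position $k$, multiplying it by $\mu$, and it sets $w_k=w_l/\mu$.
\item The step $A$ uses $d^j=f^1+f^2+f^3$ and $k=3$. It takes the coefficients $(\alpha,\beta,0)$ to $(\alpha-\beta,0,-\beta)$, and it sets $w_3=-w_1-w_2$.
\end{itemize}
The four steps $T_{13}(2)$, $T_{31}(1)$, $T_{23}(\frac12)$, $T_{32}(1)$ have the effect
\begin{equation}\label{scale}
(\alpha,\beta)\mapsto(2\alpha,\beta/2),\qquad(w_1,w_2)\mapsto(w_1/2,2w_2).
\end{equation}
The two steps $A$, $T_{32}(-1)$ have the effect
\begin{equation}\label{shear}
(\alpha,\beta)\mapsto(\alpha-\beta,\beta),\qquad(w_1,w_2)\mapsto(w_1,w_1+w_2).
\end{equation}
Since $h\perp c^0$, initially $(w_1,w_2)=\kappa(\beta,-\alpha)$, where $|\kappa|$ is at most a constant times $|h|$. Both operations preserve this relation, with the same $\kappa$.

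A round consists of (\ref{scale}), followed by as many applications of (\ref{shear}) as are needed to restore $0\le\alpha<\beta$. At most three are needed. So a round has at most ten steps, it halves $\beta$, and its steps do not depend on $h$. We repeat the rounds indefinitely. During the $N$th round, all coefficients are $O(2^{-N})$ and all $w_i$ are $O(2^{-N}|h|)$; this includes $w_3$, which is overwritten in every round. Hence $c^j\to0$, and the assumptions of Lemma \ref{chain} hold with $\gamma=2^{-1/10}$. Therefore, $c^0\in\RR$.

By symmetry, $\alpha f^l+\beta f^i\in\RR$ for all $\alpha,\beta\ge0$. Subtracting $\beta(f^i+f^k)$, we obtain $\alpha f^l-\beta f^k\in\RR$. $\Box$

\begin{lemma}\label{rich}
If $B$ is not pairwise, then $\N_B\subset\RR$.
\end{lemma}

{\em Proof.} We have to show that $W_k=\{c\in W:c_k=0\}\subset\RR$ for all $k\in B$. If $\dim W\le2$, this follows from (\ref{gauss}). Let $\dim W\ge3$. Then $B$ has at least three pools, so some constraint involves three or more of them.

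{\em Step 1. For any basis $I$ and distinct $i,j\in I$, there is $\mu\ne0$ with $f^i+\mu f^j\in\RR$.} Write $i\sim j$ if this is true or if $i=j$. By Lemma \ref{elim}, this is an equivalence relation, and $i\sim j$ whenever the supports of $f^i$ and $f^j$ intersect. Deletion of terms shows that $i\sim j$ also when both $f^i$ and $f^j$ occur in the expansion of some $a^r$. For each equivalence class, take the union of the supports of its vectors $f^i$. These unions form a partition of $B$, and each $a^r\in W$ is supported in one of them. Since $B$ is a block, there is only one class.

{\em Step 2. The support of some vector in $\RR\cap W$ contains three independent indices.} Take indices $i,j,k$ from three pools involved in one constraint. If they are independent, the vector $a^r$ of this constraint is as required. Otherwise, $c_k=\mu'c_i+\mu''c_j$ on $W$, with $\mu'\mu''\ne0$. Extend $\{i,j\}$ to a basis, and let $l$ be a third element of it. The vector $f^i+\mu f^l$ from Step 1 has non-zero components at $i,k,l$, and these indices are independent.

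{\em Step 3.} Label the three indices from Step 2 as $1,2,3$, and extend them to a basis $I$. After deleting terms and rescaling the $f^i$, we have $f^1+f^2+f^3\in\RR$. By Lemma \ref{euclid}, ${\rm span}(f^1,f^2)\subset\RR$. Elimination with the vectors $f^2+\mu f^j$ from Step 1 gives ${\rm span}(f^1,f^j)\subset\RR$. One more elimination gives ${\rm span}(f^i,f^j)\subset\RR$ for all $i,j\in I$.

We claim that $\RR$ contains every combination of $s\le|I|-1$ of the vectors $f^i$. This has been shown for $s\le2$, so let $|I|\ge4$. Elimination with a multiple of $f^l-\mu f^k$ moves a coefficient from position $l$ to a vacant position $k$ and multiplies it by an arbitrary $\mu\ne0$. Starting from $f^1+f^2+f^3$, such moves give every combination with three terms. If $c$ has $s$ terms with $4\le s\le|I|-1$, let $c'$ be the sum of two of them, and let $k$ be a vacant position. The summands in
\[
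c=(c'+f^k)+(c-c'-f^k)
\]
have $3$ and $s-1$ terms. The claim follows by induction and Lemma \ref{elim}. Thus $W_k\subset\RR$ for $k\in I$.

Finally, let $k\in B\setminus I$ and $c\in W_k$. Choose $i,j\in I$ such that $\{i,j,k\}$ is independent, and choose $a\in W$ with $a_i=0$, $a_j=c_j$, $a_k=1$. Then $a\in W_i$ and $c-a\in W_j$. Lemma \ref{elim} gives $c\in\RR$. $\Box$

\medskip
Lemmas \ref{paths} and \ref{rich} show that $\N\subset\RR$. This completes the proof of Theorem \ref{ThK}. $\Box$

\subsection{Validity of the equation}
{\em Proof of Theorem \ref{ThE}.} Clearly, (i) implies (ii).

Let us show that (ii) implies (iii). Let $c\in\N$ be balanced, with a set $S$. Realize $c$ at a point $y\in\G^\circ$, with parameters $q,\rho$, and consider the model from Lemma \ref{shift} with $0<\tau\le\rho/\sqrt n$. For $s\in[0,\tau)$, the function $-J(s,\cdot)$ is deterministic and satisfies (\ref{pre}) with $\tau-s$ in place of $\tau$. Since $\one_S\perp c$, equality holds at $h=0$. Therefore,
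\[
J(s,y)=-V(y)+(\tau-s)\sum_{i\in S}(M-q_i),\qquad-(q\pm c)\in\partial J(s,y).
\]
The second relation gives $D^+_{y_i}J(s,y)\le-q_i-|c_i|\le0$. Hence
\[
\sum_{i=1}^n\bigl(X_i(s)+D^+_{y_i}J(s,y)\bigr)_+\le\sum_{i\in S}(M-q_i-|c_i|)<-\frac{\partial J}{\partial s}(s,y).
\]
So (\ref{BSPDE}) cannot hold at both $t=0$ and $t=\tau/2$.

Let us show that (iii) implies (i). Suppose that (\ref{BSPDE}) fails at $y\in\G^\circ$ in some model. By Proposition \ref{PrH}, there is a set of $(s,\omega)$ of positive measure on which $H(X(s),\cdot)$ is constant on $\partial J(s,y)$ and differs from the integrand in (\ref{BSPDE}). Consider such a pair $(s,\omega)$.

If a sum of convex functions is constant on a convex set, each of them is affine there. Hence no function $p\mapsto X_i(s)+p_i$ takes both positive and negative values on $\partial J(s,y)$. Let $S$ be the set of $i$ for which it is non-negative throughout. Then $\one_S^\top p$ is constant on $\partial J(s,y)$. The derivative $D^+_{y_i}J(s,y)$ is the minimum of $p_i$ on this set. So, if all $p_i$ with $i\in S$ were constant, the integrand would equal $\overline H(s)$. Thus one of them is not constant.

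It follows that there are $s<T$, a set $S$, an index $i\in S$, and an event $A\in\F_s$ with $\P(A)>0$, such that, on $A$, the function $J(s,\cdot)$ has a two-sided derivative at $y$ in the direction $\one_S$ but not in the direction $e_i$. By concavity and dominated convergence, the same is true for $\E[1_AJ(s,\cdot)]$. This function is $-V$ for the model with the payoff $1_A1_{[s,T]}X$. In that model, $\D(y)$ is orthogonal to $\one_S$ but not to $e_i$. By Theorem \ref{ThK}(i), there is $c\in\N\cap\D(y)$ with $c_i\ne0$. This vector is balanced, which contradicts (iii). $\Box$

\medskip
{\em Proof of Corollary \ref{Cor}.} If $B$ has at most two pools, every element of $\N_B$ is a multiple of some $a^r$ or some $g_P$. Its non-zero components have the same sign, so it is not balanced. In the second case, the block $B$ is not pairwise and has three independent indices $i,j,k$. Then $\N_B$ contains a vector with $(c_i,c_j,c_k)=(1,-1,0)$, which is balanced. $\Box$

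\section{Discussion and future development}
For polyhedral constraints, both the possible kinks and the pointwise validity of (\ref{BSPDE}) for all models are determined by the vectors $a^r$. The set of kink normals need not be closed, as Example \ref{ExA} shows. The difference between the two kinds of blocks can be seen in the proof of Lemma \ref{euclid}. A step with a two-term vector preserves the product of a coefficient and the corresponding $w_i$. A three-term vector allows both factors to shrink, so that infinitely many steps fit into a finite time with bounded payoffs.

Some cases are not covered. Our constructions start from flat faces of $\G$, and we have not classified the curved cones that are also allowed in Dokuchaev (2017). We have not considered the quadratic exercise cost from that paper, or the boundary condition on $\partial\G$. It would also be interesting to find which kink normals remain if $X$ is required to be continuous, or to be a martingale.

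\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Akan, M., and Ata, B. (2009). Bid-price controls for network revenue management: martingale characterization of optimal bid prices. {\em Mathematics of Operations Research} {\bf 34}, 912--936.
\item Bardou, O., Bouthemy, S., and Pag\`es, G. (2010). When are swing options bang-bang? {\em International Journal of Theoretical and Applied Finance} {\bf 13}, 867--899. arXiv:0705.0466.
\item Bender, C., and Dokuchaev, N. (2016). A first-order BSPDE for swing option pricing. {\em Mathematical Finance} {\bf 26}, 461--491. arXiv:1305.3988.
\item Bender, C., and Dokuchaev, N. (2017). A first-order BSPDE for swing option pricing: classical solutions. {\em Mathematical Finance} {\bf 27}, 902--925. arXiv:1402.6444.
\item Dokuchaev, N. (2017). First order BSPDEs in higher dimension for optimal control problems. {\em SIAM Journal on Control and Optimization} {\bf 55}, 818--834. Extended version: arXiv, 2016, revised 2018.
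\item Ekeland, I., and Temam, R. (1999). {\em Convex Analysis and Variational Problems}. SIAM.
\item Eriksson, M., Lempa, J., and Nilssen, T.K. (2014). Swing options in commodity markets: a multidimensional L\'evy diffusion model. {\em Mathematical Methods of Operations Research} {\bf 79}, 31--67. arXiv:1302.6399.
\item Girard, R. (2026). Exact value functions and sensitivities for energy storage by fast Legendre transforms. arXiv:2610.31213.
\item H\"ausler, E., and Luschgy, H. (2015). {\em Stable Convergence and Stable Limit Theorems}. Springer.
\item Morton, A. (2006). Structural properties of network revenue management models: an economic perspective. {\em Naval Research Logistics} {\bf 53}, 748--760.
\item Revuz, D., and Yor, M. (1999). {\em Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\item Shostak, R. (1981). Deciding linear inequalities by computing loop residues. {\em Journal of the ACM} {\bf 28}, 769--779.
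\item Talluri, K., and van Ryzin, G. (1998). An analysis of bid-price controls for network revenue management. {\em Management Science} {\bf 44}, 1577--1593.
\end{list}
\end{document}
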